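\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{The lifetime of dynamical typicality in classical lattice systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for how long most initial states of a classical lattice system share the same macroscopic evolution. The initial variables are independent, or follow a strongly mixing Gibbs measure with bounded nearest-neighbor interactions, and the observables are Lipschitz in each variable. We prove a concentration inequality which contains that of Nessi and Reimann and is insensitive to the amplification of perturbations at short distances. Consider $n$ sites in $d$ dimensions, evolving under a finite-range map, or under a flow with bounded, exponentially decaying couplings and bounded initial data. Intensive observables then have variance $O((1+t)^d/n)$, so that typicality lasts for $t=o(n^{1/d})$. A coupled map lattice attains this bound. For the ferromagnetic chain of $N$ rotors with couplings of total strength $J$ decaying as $r^{-\alpha}$, $\alpha>1$, we find the worst-case lifetime to leading order:
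$T_N=(\alpha-\frac12)\ln N/\sqrt{2J(1-2^{-\alpha})}$.
For every $\eta\in(0,1)$, all the above ensembles with bounded momenta are typical up to $(1-\eta)T_N$, while an $N$-dependent product ensemble loses typicality by $(1+\eta)T_N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a relaxation experiment is repeated, the microscopic initial state is different each time, and yet the measured curve is usually the same. This reproducibility is called \textit{dynamical typicality}. In a classical system it has to compete with the sensitive dependence on initial conditions, which can eventually turn microscopic differences into macroscopic ones. A theory of the phenomenon should therefore say how long it lasts in a system of given size.

The notion comes from quantum many-body theory~\cite{BG,RG}. For classical lattice systems with continuous variables it was established by Nessi and Reimann~\cite{NR}. They assume that the $n$ initial variables are independent and bounded, and that $\sum_j|\partial x_j(t)/\partial x_i(0)|\le K(t)$ uniformly in the state and in $n$. For an intensive observable they obtain Gaussian concentration with variance of order $K(t)^2/n$. In the presence of any instability $K(t)$ grows exponentially, and the estimate is lost after a time of order $\ln n$, however short the range of the interactions. They point out this loss at long times, and they also raise the question of correlated initial states.

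Here we replace $K(t)^2$ by the \textit{volume} of the region from which a site receives appreciable influence. Inside this region no assumption on the response is needed. Outside it, the responses enter only through a sum of squares. For short-range dynamics the guaranteed lifetime grows from order $\ln n$ to any $t=o(n^{1/d})$, and we show that this cannot be improved. For the ferromagnetic rotor chain of Ref.~\cite{NR}, in the whole range $\alpha>1$ treated analytically there, we determine the worst-case lifetime including its prefactor. It is logarithmic, and exceeds what the bound $K(t)^2/n$ can reach by at least a factor $2\alpha-1$. All our concentration bounds also hold for a class of high-temperature Gibbs ensembles.

Several ingredients have a history. The propagation of Gaussian concentration has been studied for stochastic lattice dynamics~\cite{CCR} and for finitary codings of independent fields~\cite{CGT}. The general constant in Ref.~\cite{CGT} is the second moment of the coding volume, and the first moment suffices under an extra assumption. Flows with power-law couplings are not finitary, since every site depends on all others at once. Grouping variables into blocks is a standard device for finite-range dependence~\cite{Zhang}, and for finite-range maps with independent data our upper bound reduces to it. We also use sub-Gaussian forms of McDiarmid's inequality~\cite{Kon,MP}, the entropy factorization of Caputo and Parisi~\cite{CP}, and a doubling argument for matrices with polynomial decay~\cite{Jaf,SS}. Logarithmic causal regions for long-range rotors were derived in Ref.~\cite{MBK}. The picture of a weak long-range signal followed by local amplification appears in Refs.~\cite{TL,SR}, and instabilities on the time scale $\ln N$ are known for mean-field models~\cite{JBM,HN}. We are not aware of earlier matching bounds on the lifetime of typicality for summable power-law couplings.

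Section~\ref{sec:general} develops the concentration inequality and applies it to three classes of dynamics. Section~\ref{sec:examples} treats coupled maps and rotors, and contains the two optimality results. Section~\ref{sec:conclusions} summarizes what is proved and what is left open.

\section{General results}
\label{sec:general}

The lattice is $\Lambda=\{1,\dots,\ell\}^d$, open or periodic, with $n=\ell^d$ sites and maximum-norm distance $|i-j|$. We put $\langle i-j\rangle:=1+|i-j|$. Each site carries a vector $x_i\in\mathbb R^\nu$, with $\nu$ fixed, and $|x_i|$ is its maximum norm. The symbol $\|\cdot\|$ denotes the Euclidean norm or the corresponding operator norm. Positive constants $c,C$ may change from line to line. They depend on the fixed parameters of each statement, but never on the system size or on time.

\subsection{Concentration of measure}

A random variable $f$ is \textit{$v$-sub-Gaussian} if $E[e^{s(f-E[f])}]\le e^{s^2v/2}$ for all real $s$. In that case~\cite{BLM}
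\begin{equation}
\label{eq:tail}
\Prob(|f-E[f]|\ge\epsilon)\le2e^{-\epsilon^2/2v},\qquad \Var[f]\le v,\qquad E[(f-E[f])^4]\le16v^2 .
\end{equation}
By Hoeffding's lemma, a variable confined to an interval of length $o$ is $o^2/4$-sub-Gaussian.

The initial state is drawn from a probability measure on a product $\mathbb X=\prod_iX_i$ of Borel sets $X_i\subset\mathbb R^\nu$. For $V\subset\Lambda$, let $E_V$ be the conditional average over the sites in $V$, with all other variables fixed, and let $\Ent_V[h]:=E_V[h\ln h]-E_V[h]\ln E_V[h]$. We call the ensemble \textit{admissible}, with constant $\kappa$, in two cases. In the first the sites are independent, and $\kappa:=1$. In the second there is an $n$-independent $\Gamma\ge1$ such that
\begin{equation}
\label{eq:fact}
\Ent_V[h]\le\Gamma\sum_{B\in\mathcal P}E_V\big[\Ent_B[h]\big]
\end{equation}
for all $V$, all values of the variables outside $V$, all partitions $\mathcal P$ of $V$ and all bounded $h\ge0$. Then $\kappa:=4\Gamma$.

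Theorem 2.3 of Ref.~\cite{CP} gives Eq.~(\ref{eq:fact}) for Gibbs measures on finite subsets of $\mathbb Z^d$, with an arbitrary single-site probability space and bounded nearest-neighbor potentials, under the strong spatial mixing condition $SM(K,a)$ defined there. That condition holds at every positive temperature for $d=1$, and at high temperature for every $d$. The potentials need not be related to the dynamics, so these ensembles are in general out of equilibrium.

We use admissibility only through the following lemma, whose proof consists of the usual martingale and entropy arguments~\cite{BLM,Kon,MP}.

\begin{lemma}
\label{lem:tensor}
Let the ensemble be admissible, fix the variables outside $V$, and let $\mathcal P$ be a partition of $V$. Suppose that a bounded function $f$ is $v_B$-sub-Gaussian under $E_B$, for each $B\in\mathcal P$ and all values of the variables in $V\setminus B$. Then $f$ is $\kappa\sum_Bv_B$-sub-Gaussian under $E_V$.
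\end{lemma}

\begin{proof}
In the independent case, reveal the blocks one after another. The martingale increment belonging to $B$ is the average of $f-E_B[f]$ over the later blocks. By Jensen's inequality its conditional exponential moment is at most $e^{s^2v_B/2}$, and these bounds multiply.

In the second case, Jensen's inequality for the measure weighted by $e^{sf}$ gives
\[
\frac{\Ent_B[e^{sf}]}{E_B[e^{sf}]}\le\ln\frac{E_B[e^{2sf}]}{E_B[e^{sf}]^2}\le2s^2v_B .
\]
By Eq.~(\ref{eq:fact}),
\[
\frac{d}{ds}\frac{\ln E_V[e^{sf}]}{s}=\frac{\Ent_V[e^{sf}]}{s^2E_V[e^{sf}]}\le2\Gamma\sum_Bv_B .
\]
Integrating from $s=0$ proves the claim.
\end{proof}

In particular, if changing site $i$ alters $f$ by at most $o_i$, then $f$ is $\frac\kappa4\sum_{i\in V}o_i^2$-sub-Gaussian under $E_V$. For $\kappa=1$ this is McDiarmid's inequality.

\subsection{Concentration of measure applied to the dynamics at long times}

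The state $\vec x(t)$ is a measurable function of $\vec x(0)\in\mathbb X$, and $g_t:=g(\vec x(t))$. We require of the observable that
\begin{equation}
\label{eq:obs}
|g(\vec x)-g(\vec x\,')|\le\sum_jc_j\min\{1,|x_j-x_j'|\}
\end{equation}
on the states reachable at the time considered. It is \textit{macroscopic} if $\sum_jc_j^2\to0$, and \textit{intensive} if $c_j=O(1/n)$. The observables of Ref.~\cite{NR}, whose derivatives are bounded by $L$ on intervals $X_j$, satisfy Eq.~(\ref{eq:obs}) with $c_j=L\max\{1,|X_j|\}$.

We describe the response by finite differences, so that no smoothness is needed:
\[
D_{ij}(t):=\sup|x_j(t)-x_j'(t)|\in[0,\infty],
\]
where the supremum runs over initial states in $\mathbb X$ that differ only at site $i$. For a block $B\subset\Lambda$, let $o_B$ be the largest change of $g_t$ that can be produced by changing the initial data in $B$. Finally, put
\begin{equation}
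\label{eq:bB}
m_{Bj}:=\min\Big\{1,\ \nu\Big(\sum_{i\in B}D_{ij}(t)^2\Big)^{1/2}\Big\},\qquad b_B:=\sum_jc_jm_{Bj}.
\end{equation}
The minimum expresses that the effect on a single site saturates. The square root expresses that the signals sent by different sites of $B$ add up incoherently.

\begin{theorem}
\label{thm:main}
For an admissible ensemble, an observable satisfying Eq.~(\ref{eq:obs}) and any partition $\mathcal P$ of $\Lambda$, the variable $g_t$ is $\sigma^2$-sub-Gaussian with
\begin{equation}
\label{eq:sigma}
\sigma^2=\kappa^2\sum_{B\in\mathcal P}\min\{o_B/2,\,b_B\}^2 .
\end{equation}
\end{theorem}

For independent data and single-site blocks, $\sigma^2\le\frac14\sum_io_{\{i\}}^2$. The hypotheses of Ref.~\cite{NR} give $o_{\{i\}}\le LK_i(t)|X_i|$, where $K_i(t)$ bounds the sum of derivatives with respect to $x_i(0)$. The tail and variance bounds of that paper thus follow from Eq.~(\ref{eq:tail}), with the same constants.

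\begin{proof}
By Lemma~\ref{lem:tensor} and Hoeffding's lemma, it suffices to show that $g_t$ is $\kappa b_B^2$-sub-Gaussian under $E_B$. Fix the data outside $B$, and draw two independent copies of the data in $B$ from the conditional law. Mark the second copy by a prime, and let $Z_j:=\min\{1,|x_j(t)-x_j'(t)|\}$. We claim that
\begin{equation}
\label{eq:cosh}
E[\cosh(sZ_j)]\le e^{\kappa s^2m_{Bj}^2/2}.
\end{equation}
If $m_{Bj}=1$, this follows from $Z_j\le1$. Otherwise, apply Lemma~\ref{lem:tensor} inside $B$, with single-site blocks. Each component $x_j^a(t)$ is then $\kappa m_{Bj}^2/(4\nu^2)$-sub-Gaussian. Since $Z_j\le\sum_a|x_j^a(t)-x_j'^a(t)|$, convexity yields
\[
E[\cosh(sZ_j)]\le\frac1\nu\sum_{a=1}^\nu E\big[\cosh\big(s\nu(x_j^a(t)-x_j'^a(t))\big)\big]\le e^{\kappa s^2m_{Bj}^2/4},
\]
which proves the claim.

Sites with $m_{Bj}=0$ have $Z_j=0$ and can be omitted. If $b_B=0$ there is nothing to prove. Otherwise we use, in this order, Jensen's inequality with the symmetry of $g_t-g_t'$, Eq.~(\ref{eq:obs}) with convexity, and Eq.~(\ref{eq:cosh}):
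\[
E_B\big[e^{s(g_t-E_B[g_t])}\big]\le E[\cosh(s(g_t-g_t'))]
\le\sum_j\frac{c_jm_{Bj}}{b_B}\,E\Big[\cosh\frac{sb_BZ_j}{m_{Bj}}\Big]\le e^{\kappa s^2b_B^2/2}. \qedhere
\]
\end{proof}

We next adapt the blocks to the dynamics. Fix $\beta>d/2$. We call $R\ge1$ an \textit{influence radius} at time $t$ if
\begin{equation}
\label{eq:radius}
\sum_{i:\,|i-j|>R}\Big(\frac{|i-j|}{R}\Big)^{2\beta}D_{ij}(t)^2\le1\qquad\text{for all }j .
\end{equation}
This puts no restriction on the response at distances up to $R$.

\begin{theorem}
\label{thm:volume}
In the setting of Theorem~\ref{thm:main}, let $R$ be an influence radius at time $t$. Then $g_t$ is $\sigma^2$-sub-Gaussian with
\[
\sigma^2\le C\kappa^2R^d\sum_jc_j^2,
\]
where $C$ depends only on $d$, $\nu$ and $\beta$. For intensive observables, $\sigma^2=O((R/\ell)^d)$.
\end{theorem}

\begin{proof}
Increasing $R$ preserves Eq.~(\ref{eq:radius}), so we may take $R$ to be an integer. Cut $\Lambda$ along a grid of spacing $R$, and put $\omega_{Bj}:=(1+\mathrm{dist}(j,B)/R)^{2\beta}$. Since $2\beta>d$, we have $\sum_j\omega_{Bj}^{-1}\le CR^d$. The Cauchy--Schwarz inequality gives
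\[
\sum_Bb_B^2\le CR^d\sum_jc_j^2\sum_B\omega_{Bj}m_{Bj}^2 .
\]
At most $4^d$ blocks lie within distance $R$ of $j$, and each contributes at most $4^\beta$ to the last sum. For any other block, every $i\in B$ satisfies $|i-j|>R$ and $\omega_{Bj}\le(2|i-j|/R)^{2\beta}$. By Eq.~(\ref{eq:radius}), these blocks together contribute at most $4^\beta\nu^2$.
\end{proof}

The same proof works for $0<\beta<d/2$ and $R\le\ell$, with $R^{2\beta}\ell^{d-2\beta}$ in place of $R^d$. Intensive observables are therefore typical at fixed time whenever $D_{ij}(t)=O(|i-j|^{-\alpha})$ with $\alpha>d/2$, even if $\sum_jD_{ij}(t)$ diverges with $n$.

It remains to estimate $R$. For power-law couplings, taking absolute values in the linearized equations overestimates the growth rate, and would spoil the prefactor of the lifetime. The next lemma shows that the Euclidean growth rate is compatible with the full spatial decay. It adapts to propagators a known argument for the Jaffard algebra~\cite{Jaf,SS}.

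\begin{lemma}
\label{lem:jaffard}
Let $\Psi(t,s)$ be the propagator of $\dot z=M(t)z$ on some time interval, where $M$ is continuous and consists of $\nu\times\nu$ blocks $M_{ij}$. Suppose that, for some $\alpha>d$ and $\lambda\ge0$,
\[
\|M_{ij}(t)\|\le K\langle i-j\rangle^{-\alpha},\qquad\|\Psi(t,s)\|\le Ke^{\lambda(t-s)}\quad(t\ge s).
\]
Then for every $\rho>0$ there is $C=C(d,\nu,\alpha,K,\rho)$ such that
\[
\|\Psi_{ij}(t,s)\|\le Ce^{(\lambda+\rho)(t-s)}\langle i-j\rangle^{-\alpha}\qquad(t\ge s).
\]
\end{lemma}

\begin{proof}
Put $[A]:=\max_{i,j}\langle i-j\rangle^\alpha\|A_{ij}\|$, and let $\Sigma(A)$ be the largest row or column sum of the numbers $\|A_{ij}\|$. From $\langle i-j\rangle^\alpha\le2^\alpha(\langle i-k\rangle^\alpha+\langle k-j\rangle^\alpha)$ we get
\begin{equation}
\label{eq:algebra}
[AA']\le2^\alpha\big([A]\Sigma(A')+\Sigma(A)[A']\big)\le C[A][A'].
\end{equation}
Splitting each row or column at distance $r\ge1$, and applying Cauchy--Schwarz to the near part, we also get
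\[
\Sigma(A)\le C\big(r^{d/2}\|A\|+r^{d-\alpha}[A]\big).
\]
Let $\psi(T)\ge1$ be the supremum of $[A]$ over the matrices $A=e^{-\lambda(t-s)}\Psi(t,s)$ with $0\le t-s\le T$. The Dyson series and Eq.~(\ref{eq:algebra}) give $\psi(1)\le C$. These matrices satisfy $\|A\|\le K$, so the choice $r=\psi(T)^{1/(\alpha-d/2)}$ gives
\[
\Sigma(A)\le C\psi(T)^\theta,\qquad\theta:=\frac{d}{2\alpha-d}<1 .
\]
Cutting a time interval in half and using Eq.~(\ref{eq:algebra}), we obtain $\psi(2T)\le C\psi(T)^{1+\theta}$. Hence $\ln\psi(2^k)\le C(1+\theta)^k$. Since $1+\theta<2$ and $\psi$ is nondecreasing, $\psi(T)\le Ce^{\rho T}$.
\end{proof}

In the following, a \textit{flow} is an equation $\dot{\vec x}=\vec F(\vec x)$ with $\vec F$ continuously differentiable on $(\mathbb R^\nu)^\Lambda$. The stated bounds are to hold at all states, with $K$ independent of $n$.

\begin{theorem}
\label{thm:classes}
Let the ensemble be admissible and let $g$ satisfy Eq.~(\ref{eq:obs}). For flows, assume also that each $X_i$ has diameter at most $K$. Then $g_t$ is $\sigma^2$-sub-Gaussian, with the following bounds.

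(a) For a discrete-time dynamics with measurable update rules of fixed finite range, and for a flow with $\|\partial F_j/\partial x_i\|\le Ke^{-|i-j|/K}$,
\begin{equation}
\label{eq:short}
\sigma^2\le C(1+t)^d\sum_jc_j^2 .
\end{equation}

(b) Consider a flow with $\|\partial F_j/\partial x_i\|\le K\langle i-j\rangle^{-\alpha}$, $\alpha>d$, whose linearization along every trajectory obeys $\|\Psi(t,s)\|\le Ke^{\lambda(t-s)}$ for $t\ge s$, with $\lambda>0$. For every $\rho>0$,
\begin{equation}
\label{eq:long}
\sigma^2\le C\exp\Big\{\frac{d(\lambda+\rho)t}{\alpha-d/2}\Big\}\sum_jc_j^2 .
\end{equation}
\end{theorem}

\begin{proof}
For update rules of range $r$, $D_{ij}(t)$ vanishes when $|i-j|>rt$, so $R=1+rt$ is an influence radius. For flows, integration along a segment gives $D_{ij}(t)\le C\sup\|\Psi_{ji}(t,0)\|$, the supremum being over all trajectories.

For the flows in (a), the generator of the linearized equation is bounded, uniformly in $i$ and $n$, in the norm $\max_je^{|i-j|/(2K)}|z_j|$. Hence $D_{ij}(t)\le Ce^{Ct-|i-j|/(2K)}$, and a large multiple of $1+t$ is an influence radius.

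In (b), choose $d/2<\beta<\alpha-d/2$. By Lemma~\ref{lem:jaffard}, the left-hand side of Eq.~(\ref{eq:radius}) is at most $Ce^{2(\lambda+\rho)t}R^{d-2\alpha}$. A large multiple of $e^{(\lambda+\rho)t/(\alpha-d/2)}$ is therefore an influence radius. In all cases Theorem~\ref{thm:volume} completes the proof.
\end{proof}

Intensive observables are thus typical at any time $t=o(\ell)$ in case (a). In case (b) they are typical at any time $t\le(1-\eta)(\alpha-d/2)\lambda^{-1}\ln\ell$, with $\eta>0$ fixed. The examples below show that the first range is optimal in every dimension, and that the second is optimal for $d=1$.

\section{Examples}
\label{sec:examples}

\subsection{Coupled map lattices}

The first model of Ref.~\cite{NR} is the ring
\[
x_i(t+1)=(1-\gamma)f(x_i(t))+\frac\gamma2\big[f(x_{i-1}(t))+f(x_{i+1}(t))\big],\qquad0<\gamma\le1,
\]
where $f$ maps a bounded interval into itself. If $|f'|\le M$, the variance bound found there for an intensive observable, such as the rugosity of the profile, is of order $M^{2t}/n$. Eq.~(\ref{eq:short}) gives $C(1+t)/n$. Moreover, $f$ only has to be measurable, so the jump of the Bernoulli map causes no difficulty.

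To see that Eq.~(\ref{eq:short}) is sharp, consider on the periodic lattice the Lipschitz map
\begin{equation}
\label{eq:minmap}
x_j(t+1)=\min\Big\{1,\ 2\min_{|i-j|\le1}x_i(t)\Big\},\qquad x_j\in[0,1].
\end{equation}
We draw the initial values independently, with $\Prob(x_i(0)\le2^{-s})=(1+s)^{-d}$ for $s\ge0$. Neither the rule nor this law depends on $n$.

\begin{proposition}
\label{prop:map}
For this system and $g=\frac1n\sum_jx_j$, one has $c\,t^d/n\le\Var[g_t]\le C\,t^d/n$ for all integers $1\le t\le(\ell-1)/2$.
\end{proposition}

\begin{proof}
The upper bound is Eq.~(\ref{eq:short}). Iterating Eq.~(\ref{eq:minmap}) gives $x_j(t)=\min\{1,2^t\min_{i\in Q_j}x_i(0)\}$, where $Q_j$ is the cube of $(2t+1)^d$ sites centered at $j$. Let $\chi_i$ be the indicator of $x_i(0)\le2^{-t-1}$. Its mean is $p=(t+2)^{-d}\le1/3$.

For $i\notin Q_j$, the variables $x_j(t)$ and $\chi_i$ are independent. For $i\in Q_j$, condition on all initial values except $x_i(0)$. By monotonicity, the conditional covariance of $x_j(t)$ and $\chi_i$ is nonpositive. With probability at least
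\[
\big(1-(1+t)^{-d}\big)^{(2t+1)^d}\ge4^{-2^d},
\]
all other initial values in $Q_j$ exceed $2^{-t}$, and then $x_j(t)=\min\{1,2^tx_i(0)\}$. This quantity is at most $1/2$ if $\chi_i=1$. If $\chi_i=0$, it is at least $1/2$, and it equals $1$ with conditional probability at least $1/2$. On this event the conditional covariance is therefore at most $-p(1-p)/4$.

Summing over $j$ and using $p(2t+1)^d\ge1$, we find $\Cov[g_t,\chi_i]\le-c/n$. The $\chi_i$ are independent, so Bessel's inequality gives
\[
\Var[g_t]\ge\sum_i\frac{\Cov[g_t,\chi_i]^2}{\Var[\chi_i]}\ge\frac{c}{np}. \qedhere
\]
\end{proof}

In particular, typicality fails in this system when $t$ is an arbitrarily small fixed fraction of $\ell$.

\subsection{Chains of coupled rotors}

The second model of Ref.~\cite{NR} is the open chain of $N$ rotors with
\[
H=\sum_{i=1}^N\frac{p_i^2}2-\frac12\sum_{i\ne j}J_{ij}\cos(q_i-q_j),\qquad
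J_{ij}=\frac{J_N}{|i-j|^\alpha},\qquad
J_N=\frac{J}{\max_i\sum_{j\ne i}|i-j|^{-\alpha}} .
\]
We set $J_{ii}=0$ and assume $J>0$ and $\alpha>1$. The angles start in $[-\pi,\pi]$ and evolve on the real line. Define
\begin{equation}
\label{eq:TN}
\lambda:=\sqrt{2J(1-2^{-\alpha})},\qquad T_N:=\frac{\alpha-1/2}{\lambda}\,\ln N .
\end{equation}
We consider continuously differentiable observables that are $2\pi$-periodic in the angles and satisfy, with $A$ fixed,
\begin{equation}
\label{eq:rotobs}
\Big|\frac{\partial g}{\partial q_j}\Big|+\Big|\frac{\partial g}{\partial p_j}\Big|\le\frac{A(1+|p_j|)}{N}.
\end{equation}
They include the kinetic and potential energy densities, and the magnetization $\mathcal M:=\frac1N\sum_i\sin q_i$.

\begin{theorem}
\label{thm:rotors}
Fix $J>0$, $\alpha>1$ and $0<\eta<1$. The following holds for all sufficiently large $N$.

(i) For every admissible ensemble with $|p_i(0)|\le p_{\max}$, and every observable as above,
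\[
\Prob\Big(\sup_{0\le t\le(1-\eta)T_N}|g_t-E[g_t]|\ge N^{-\eta/8}\Big)\le\exp\{-N^{\eta/8}\}.
\]
The required size of $N$ depends only on $J$, $\alpha$, $\eta$, $\kappa$, $p_{\max}$ and $A$.

(ii) There are an $N$-dependent product ensemble with all $p_i(0)=0$, and a deterministic time $t_N\le(1+\eta)T_N$, such that $\Var[\mathcal M_{t_N}]\ge c$. Here $c>0$ does not depend on $N$.
\end{theorem}

The value of $T_N$ has a simple interpretation. About $N$ independent sites at distance $N$ produce a random force of size $N^{1/2-\alpha}$, and $T_N$ is the time needed to amplify it to order one at the largest rate that the chain allows.

\paragraph{The growth rate.}
The linearized equation is $\ddot u=M(t)u$, where $M$ is symmetric and
\[
|u\cdot Mu|\le\frac12\sum_{i,j}J_{ij}(u_i-u_j)^2 .
\]
Extending $u$ by zero to $\mathbb Z$ only increases the right-hand side. A Fourier transformation then gives $\|M\|\le\max_\phi2J_N\sum_{r\ge1}r^{-\alpha}(1-\cos r\phi)$. Now $r^{-\alpha}$ is a positive superposition of the functions $e^{-sr}$, $s>0$, and
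\[
1+2\sum_{r\ge1}e^{-sr}\cos r\phi=\frac{\sinh s}{\cosh s-\cos\phi}
\]
is smallest at $\phi=\pi$. Consequently
\begin{equation}
\label{eq:lamN}
\|M\|\le\lambda_N^2:=4J_N\sum_{r\ge1,\ r\text{ odd}}r^{-\alpha}.
\end{equation}
Since $J_N$ tends to $J/(2\zeta(\alpha))$ from above, $\lambda_N\ge\lambda$ and $\lambda_N\to\lambda$. In the coordinates $(\lambda_Nu,\dot u)$ the generator has norm at most $\lambda_N$. Hence $\|\Psi(t,s)\|\le Ce^{\lambda_N(t-s)}$.

This rate is attained at the equilibrium in which the angles alternate between $0$ and $\pi$. There the vector $u_i=(-1)^i$ gives $u\cdot Mu=(\lambda^2+o(1))\|u\|^2$. The symmetric matrix $\partial\vec q(t)/\partial\vec q(0)=\cosh(t\sqrt M)$ thus has an absolute column sum of at least $\cosh((\lambda-o(1))t)$. Even with the best state-independent $K(t)$, the bound $K(t)^2/N$ is therefore lost by the time $(1+o(1))T_N/(2\alpha-1)$.

\paragraph{Proof of (i).}
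The force on a rotor is at most $J$, so $|p_j(t)|\le p_{\max}+Jt$. By periodicity and Eq.~(\ref{eq:rotobs}), condition~(\ref{eq:obs}) holds at time $t$ with $c_j=C(1+t)^2/N$. For $t\le(1-\eta)T_N$ and small $\rho$, Eq.~(\ref{eq:long}) yields
\[
\sigma^2\le C(\ln N)^4\,N^{-1+(1-\eta)(\lambda_N+\rho)/\lambda}\le N^{-\eta/2}.
\]
At each such time, a deviation of at least $\frac12N^{-\eta/8}$ has probability at most $2\exp\{-N^{\eta/4}/8\}$. We sum this over a time grid of spacing $1/N$, which has $O(N\ln N)$ points. Since $|dg_t/dt|\le C(1+t)^2$, the quantity $g_t-E[g_t]$ changes by $O((\ln N)^2/N)$ between grid points. This proves (i). \qed

\paragraph{Proof of (ii).}
We make the left half of the chain stable and put weak noise into part of it. The right half is prepared in the alternating state and acts as an amplifier. The passage from linear growth to an effect of order one follows the usual strategy for nonlinear instability~\cite{GS}. The main work is to show that the signal reaching the amplifier has the expected size.

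Let $m=\lfloor N/2\rfloor$ and
\[
W=\{1,\dots,m\},\qquad U=\{m+1,\dots,N\},\qquad S=\{1,\dots,\lfloor N/4\rfloor\}.
\]
Put $\tau_i=1$ on $W$ and $\tau_i=(-1)^{i-m-1}$ on $U$. Write $q_i=v_i$ if $\tau_i=1$, and $q_i=\pi-v_i$ otherwise. Then $\sin q_i=\sin v_i$, and the equations of motion become
\begin{equation}
\label{eq:v}
\ddot v_i=\mathcal F_i(v):=\sum_jJ_{ij}\sin(v_j-\tau_i\tau_jv_i).
\end{equation}
The map $\mathcal F$ is odd. By Eq.~(\ref{eq:lamN}), its Euclidean Lipschitz constant is at most $\lambda_N^2$. Our ensemble is
\[
\dot v(0)=0,\qquad v_k(0)=\delta\xi_k\ \ (k\in S),\qquad v_k(0)=0\ \ (k\notin S),\qquad\delta:=N^{-\eta/4},
\]
with the $\xi_k$ independent and uniform on $[-1,1]$.

All times below lie in $[0,2T_N]$. Set $b:=\min\{\alpha-1,\eta/4\}$, and fix $0<\rho<\lambda/2$ so small that $e^{2\rho T_N}\le N^{b/4}$. Then
\begin{equation}
\label{eq:small}
\delta e^{\rho t}\le\delta^{3/4},\qquad N^{-b}e^{\rho t}\le N^{-3b/4}.
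\end{equation}
We also abbreviate
\[
a(t):=\delta N^{1/2-\alpha}e^{\lambda_Nt},\qquad G(t):=\frac{\sinh\lambda_Nt}{\lambda_N},\qquad\|y\|_N^2:=\frac1N\sum_iy_i^2 .
\]

\textit{Step 1: the left half with the amplifier frozen.}
Let $w(t)$ have the same initial data as $v(t)$, vanish identically on $U$, and solve $\ddot w_i=\mathcal F_i(w)$ on $W$. Explicitly,
\begin{equation}
\label{eq:w}
\ddot w_i=\sum_{j\in W}J_{ij}\sin(w_j-w_i)-h_i\sin w_i,\qquad h_i:=\sum_{j\in U}\tau_jJ_{ij}.
\end{equation}
The last sum is alternating with decreasing terms, so $0\le h_i\le J_{i,m+1}$. We claim that, for all $\xi$ and all $j,k\in W$,
\begin{equation}
\label{eq:wbound}
\Big|\frac{\partial w_j(t)}{\partial w_k(0)}\Big|\le Ce^{\rho t}\langle j-k\rangle^{-\alpha},\qquad|w_j(t)|\le\delta^{1/2}.
\end{equation}
Let $[0,t_*]\subset[0,2T_N]$ be the largest interval on which the second bound holds for all $j$ and $\xi$. On this interval, the linearization of Eq.~(\ref{eq:w}) is $\ddot u=-\Omega u+\mathcal E(t)u$. Here $\Omega$ is the constant matrix obtained at $w=0$, which is bounded and positive semidefinite, and $\|\mathcal E(t)\|\le C\delta$. The quantity $Q:=\|\dot u\|^2+u\cdot\Omega u+\frac{\rho^2}4\|u\|^2$ satisfies
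\[
\dot Q=2\dot u\cdot\Big(\mathcal E+\frac{\rho^2}4\Big)u\le\frac2\rho\Big(C\delta+\frac{\rho^2}4\Big)Q\le\rho Q
\]
for large $N$. The propagator thus has norm at most $Ce^{\rho(t-s)/2}$, and Lemma~\ref{lem:jaffard} gives the first bound on $[0,t_*]$. Integrating it along the segment from $0$ to $\xi$, we get $|w_j(t)|\le C\delta e^{\rho t}\le\frac12\delta^{1/2}$. By continuity, and compactness of the range of $\xi$, this forces $t_*=2T_N$.

\textit{Step 2: an upper bound on the effect of the signal.}
The force exerted on the frozen amplifier is
\[
f_i(t):=\mathcal F_i(w(t))=\sum_{j\in W}J_{ij}\sin w_j(t)\qquad(i\in U),
\]
and we put $f_i:=0$ on $W$. It is odd in $\xi$, so it has mean zero. The sets $S$ and $U$ are at least $N/4$ apart. Eqs.~(\ref{eq:wbound}) and~(\ref{eq:algebra}) therefore give $|\partial f_i/\partial\xi_k|\le C\delta e^{\rho t}N^{-\alpha}$. By McDiarmid's inequality and Eq.~(\ref{eq:tail}),
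\[
E\big[\|f(t)\|_N^4\big]\le\frac1N\sum_iE[f_i(t)^4]\le C\,a(0)^4e^{4\rho t}.
\]
The difference $y:=v-w$ has zero initial data and solves $\ddot y=\mathcal F(w+y)-\mathcal F(w)+f$. Hence
\[
\|y(t)\|_N\le\int_0^t(t-s)\big(\lambda_N^2\|y(s)\|_N+\|f(s)\|_N\big)\,ds,
\]
and iteration gives $\|y(t)\|_N\le\int_0^tG(t-s)\|f(s)\|_N\,ds$. Since $\rho<\lambda_N/2$, Minkowski's inequality yields
\begin{equation}
\label{eq:ybound}
E\big[\|y(t)\|_N^4\big]^{1/4}\le Ca(t).
\end{equation}

\textit{Step 3: a lower bound on the signal.}
The spatial average of the force is
\[
\bar f:=\frac1N\sum_if_i=\frac1N\sum_{j\in W}I_j\sin w_j,\qquad I_j:=\sum_{i\in U}J_{ij}.
\]
We have
\begin{equation}
\label{eq:I}
I_j\le C(m+1-j)^{1-\alpha},\qquad\sum_{j\in W}I_j\le CN^{1-b}.
\end{equation}
Fix $k\in S$. Then $cN^{1-\alpha}\le I_k\le CN^{1-\alpha}$, and $|I_j-I_k|\le CN^{-\alpha}|j-k|$ if $|j-k|\le N/8$. Treating these $j$ and the remaining ones separately, we obtain
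\begin{equation}
\label{eq:Idiff}
\sum_{j\in W}\frac{|I_j-I_k|}{\langle j-k\rangle^\alpha}\le CN^{-\alpha}\Big(\sum_{r=1}^Nr^{1-\alpha}+\sum_{j\in W}(I_j+I_k)\Big)\le CN^{-b}I_k .
\end{equation}
With $u_j:=\partial w_j(t)/\partial w_k(0)$ and sums over $j\in W$,
\[
\frac N\delta\frac{\partial\bar f}{\partial\xi_k}=I_k\sum_ju_j+I_k\sum_j(\cos w_j-1)u_j+\sum_j(I_j-I_k)u_j\cos w_j .
\]
By Eqs.~(\ref{eq:small}), (\ref{eq:wbound}) and~(\ref{eq:Idiff}), the last two terms are $o(I_k)$, uniformly in $k$, $t$ and $\xi$. As for the first, $\sum_ju_j$ starts at $1$ with zero velocity. The internal forces in Eq.~(\ref{eq:w}) cancel in the sum, so
\[
\Big|\sum_j\ddot u_j\Big|\le\sum_jh_j|u_j|\le Ce^{\rho t}\sum_j\langle m+1-j\rangle^{-\alpha}\langle j-k\rangle^{-\alpha}\le Ce^{\rho t}N^{-\alpha}.
\]
Thus $\sum_ju_j=1+o(1)$, and $\partial\bar f/\partial\xi_k\ge c\,\delta N^{-\alpha}$.

Now let $Y:=N^{-1/2}\sum_{k\in S}\xi_k$, so that $E[Y]=0$ and $E[Y^2]\le1$. Integration by parts gives $E[\xi_k\bar f]=\frac12E[(1-\xi_k^2)\,\partial\bar f/\partial\xi_k]$. Summing over $k$, we arrive at
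\begin{equation}
\label{eq:signal}
E[Y\bar f(t)]\ge c\,a(0)\qquad(0\le t\le2T_N).
\end{equation}

\textit{Step 4: amplification.}
Let $z:=\frac1N\sum_{i\in U}v_i$, and recall that $v=y$ on $U$. We sum Eq.~(\ref{eq:v}) over $i\in U$. Pairs inside $U$ with $\tau_i=\tau_j$ cancel. The other pairs inside $U$ give
\[
\sum_{\substack{i,j\in U\\ i-j\text{ odd}}}J_{ij}\sin(y_i+y_j)=\sum_{i\in U}V_iy_i+O\big(N\|y\|_N^2\big),\qquad V_i:=2\sum_{\substack{j\in U\\ i-j\text{ odd}}}J_{ij}.
\]
By Eq.~(\ref{eq:lamN}), $0\le\lambda_N^2-V_i\le C[(i-m)^{1-\alpha}+(N+1-i)^{1-\alpha}]$. The pairs with $i\in U$ and $j\in W$ give
\[
N\bar f+O\Big(\sum_{i\in U}(i-m)^{1-\alpha}|y_i|+\sum_{j\in W}I_j|y_j|\Big).
\]
Since $\frac1N\sum_{r=1}^Nr^{2-2\alpha}\le CN^{-2b}$, Eq.~(\ref{eq:I}) and the Cauchy--Schwarz inequality lead to
\[
\ddot z=\lambda_N^2z+\bar f+\mathcal R,\qquad|\mathcal R|\le C\big(\|y\|_N^2+N^{-b}\|y\|_N\big).
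\]
As $z(0)=\dot z(0)=0$, we have $z(t)=\int_0^tG(t-s)(\bar f(s)+\mathcal R(s))\,ds$. We multiply by $Y$ and average. Eq.~(\ref{eq:ybound}) gives $E[|Y\mathcal R(s)|]\le C(a(s)^2+N^{-b}a(s))$. Together with Eq.~(\ref{eq:signal}), this yields for $t\ge1$
\begin{equation}
\label{eq:Yz}
E[Yz(t)]\ge c\,a(t)-Ca(t)^2-CtN^{-b}a(t).
\end{equation}

\textit{Step 5: the magnetization.}
Let $z_W:=\frac1N\sum_{i\in W}v_i$. It starts at rest with $|z_W(0)|\le\delta$. The forces inside $W$ cancel, so $|\ddot z_W|\le CN^{-b}$ by Eq.~(\ref{eq:I}). Hence $z_W=o(1)$ uniformly. Moreover,
\[
|\mathcal M-z-z_W|\le\|v\|_N^2\le2\|y\|_N^2+2\delta .
\]
By Eqs.~(\ref{eq:ybound}) and~(\ref{eq:Yz}), there are constants $c_1,C_1>0$ such that, for $t\ge1$ and $a(t)\le1$,
\[
E[Y\mathcal M_t]\ge c_1a(t)-C_1a(t)^2-o(1).
\]
Define $t_N$ by $a(t_N)=a_*:=\min\{1,c_1/(2C_1)\}$. Then $t_N\to\infty$ and
\[
t_N\le\frac{\alpha-1/2+\eta/4}{\lambda}\,\ln N\le(1+\eta)T_N .
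\]
For large $N$ we have $E[Y\mathcal M_{t_N}]\ge c_1a_*/4$. Since $E[Y]=0$ and $E[Y^2]\le1$, it follows that $\Var[\mathcal M_{t_N}]\ge(c_1a_*/4)^2$. \qed

\section{Summary and Conclusions}
\label{sec:conclusions}

For independent initial data, and for correlated data obeying Eq.~(\ref{eq:fact}), the variance of an intensive observable is at most of the order of the influence volume divided by the volume of the system. Chaos inside the influence volume does not enter. The proof applies concentration of measure twice, first within blocks of sites and then between the blocks, and it contains the theorem of Ref.~\cite{NR} as the case of single-site blocks.

For the short-range systems of Theorem~\ref{thm:classes}(a), typicality persists at all times that are small compared with the linear size of the system. The map~(\ref{eq:minmap}) shows that both this range and the growth $t^d/n$ of the variance are optimal for that class. For the ferromagnetic rotor chain with $\alpha>1$, the worst-case lifetime over admissible ensembles with bounded momenta is given, to leading order, by Eq.~(\ref{eq:TN}). A power-law tail, however steep, thus reduces the worst-case lifetime from at least linear to logarithmic order.

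The optimality statements concern worst cases. The rotor ensemble that loses typicality is inhomogeneous and depends on $N$. A fixed homogeneous ensemble may stay typical much longer, as the simulations of Ref.~\cite{NR} suggest, and our results do not decide this. We have also not determined the optimal prefactor for $\alpha\le1$, for antiferromagnetic couplings, or for power-law systems in more than one dimension.

\begin{thebibliography}{99}

\bibitem{BG} C.~Bartsch and J.~Gemmer, \textit{Dynamical typicality of quantum expectation values}, Phys. Rev. Lett. \textbf{102}, 110403 (2009).

\bibitem{RG} P.~Reimann and J.~Gemmer, \textit{Why are macroscopic experiments reproducible? Imitating the behavior of an ensemble by single pure states}, Physica A \textbf{552}, 121840 (2020).

\bibitem{NR} N.~Nessi and P.~Reimann, \textit{Dynamical typicality in classical lattice systems}, arXiv:2510.24521.

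\bibitem{CCR} J.-R.~Chazottes, P.~Collet and F.~Redig, \textit{Coupling, concentration inequalities and stochastic dynamics}, arXiv:0708.2152.

\bibitem{CGT} J.-R.~Chazottes, S.~Gallo and D.~Y.~Takahashi, \textit{Finitary coding and Gaussian concentration for random fields}, arXiv:2602.14618.

\bibitem{Zhang} R.-R.~Zhang, \textit{When Janson meets McDiarmid: Bounded difference inequalities under graph-dependence}, arXiv:2110.05374.

\bibitem{Kon} A.~Kontorovich, \textit{Concentration in unbounded metric spaces and algorithmic stability}, Proceedings of the 31st International Conference on Machine Learning (2014).

\bibitem{MP} A.~Maurer and M.~Pontil, \textit{Some Hoeffding- and Bernstein-type concentration inequalities}, arXiv:2102.06304.

\bibitem{CP} P.~Caputo and D.~Parisi, \textit{Block factorization of the relative entropy via spatial mixing}, Commun. Math. Phys. \textbf{388}, 793 (2021); arXiv:2004.10574.

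\bibitem{Jaf} S.~Jaffard, \textit{Propri\'et\'es des matrices ``bien localis\'ees'' pr\`es de leur diagonale et quelques applications}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{7}, 461 (1990).

\bibitem{SS} C.~E.~Shin and Q.~Sun, \textit{Polynomial control on stability, inversion and powers of matrices on simple graphs}, arXiv:1705.07385; \textit{Differential subalgebras and norm-controlled inversion}, arXiv:1911.08679.

\bibitem{MBK} D.~M\'etivier, R.~Bachelard and M.~Kastner, \textit{Spreading of perturbations in long-range interacting classical lattice models}, Phys. Rev. Lett. \textbf{112}, 210601 (2014).

\bibitem{TL} A.~Torcini and S.~Lepri, \textit{Disturbance propagation in chaotic extended systems with long-range coupling}, Phys. Rev. E \textbf{55}, R3805 (1997).

\bibitem{SR} S.~Sabra and J.~G.~Rau, \textit{Seeding and amplification of chaos in long-range interacting spin chains}, arXiv:2610.40417.

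\bibitem{JBM} K.~Jain, F.~Bouchet and D.~Mukamel, \textit{Relaxation times of unstable states in systems with long range interactions}, arXiv:0709.1361.

\bibitem{HN} D.~Han-Kwan and T.~T.~Nguyen, \textit{Instabilities in the mean field limit}, arXiv:1601.03266.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \textit{Concentration Inequalities: A Nonasymptotic Theory of Independence} (Oxford University Press, 2013).

\bibitem{GS} Y.~Guo and W.~A.~Strauss, \textit{Instability of periodic BGK equilibria}, Comm. Pure Appl. Math. \textbf{48}, 861 (1995).

\end{thebibliography}

\end{document}
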